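\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb R}
\def\cA{\mathcal A}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cR{\mathcal R}
\def\cX{\mathcal X}
\def\vol{\textup{vol}}
\def\sign{\textup{sign}}
\def\mout{m_{\textup{out}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\title{Statistical Consistency of Unregularized\\ Gaussian Kernel Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian kernel can fit every labeling of a sample. This paper shows that
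the usual ways of training a Gaussian kernel classifier are nevertheless
consistent, with no regularization and no stopping rule, on every noiseless
problem whose instances have a density on $\R^d$. No margin, moment, or
smoothness condition is needed. The guarantee holds uniformly over all predictors
whose coefficients agree in sign with the labels. It therefore covers the hard
margin support vector machine, the kernel perceptron, and gradient descent on the
logistic, exponential, and hinge losses with arbitrary step sizes. When the Bayes
risk $\cR^*$ is positive, such predictors may fit every noisy label, yet their
limiting risk is $O_d(\cR^*\ln(1/\cR^*))$. In contrast, least squares
interpolation with the same kernel can be no better than chance on a noiseless
threshold problem. The main tool is a multivariate substitute for Descartes' rule
of signs.
\end{abstract}

\section{Introduction}

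A Gaussian kernel classifier places a Gaussian bump on each training instance,
forms a weighted sum of the bumps, and predicts with the sign of the sum. The
weights are usually found by minimizing a convex function of the margins. If
nothing restrains this minimization, every training example ends up correctly
classified, whatever the labels are. For gradient descent on the logistic loss,
the limiting direction is that of the hard margin support vector machine
\citep{bgv,soudry}. The question here is whether a classifier trained in this way
has learned anything.

Existing guarantees rest on one of three kinds of control. The first is imposed on
the algorithm, through a penalty or a stopping time matched to the sample size.
This yields universal consistency for both kernel methods and boosting
\citep{steinwart02,zhang,bt,mjt13}, but it does not apply to the unrestrained
procedure.

The second is a margin. \citet{steinwart01} proved that the hard margin classifier
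with a universal kernel is consistent when the two classes lie a positive distance
apart. There are now sharp margin bounds for this classifier \citep{hk}, and
margin-based guarantees along the whole path of gradient descent \citep{shamir}.
Such bounds need a margin much larger than $m^{-1/2}$ on a sample of size $m$.
This already fails for a threshold under the uniform distribution on an interval,
where the margin is of order $1/m$.

The third is dimension. \citet{mjt12} showed that with finitely many features,
neither the norm of the iterates nor the choice of algorithm matters: if the
features can attain the optimal convex risk, then any sufficiently accurate
minimizer of the empirical convex risk is consistent (see also \citealp{tds}).
That analysis is built on \emph{hard cores}. It reaches arbitrary decision
boundaries by letting the feature set grow slowly with the sample, and it names
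finiteness of the feature set as its main limitation.

The unrestrained Gaussian kernel has none of these controls, and the evidence from
regression is discouraging. In the taxonomy of \citet{mallinar}, Gaussian kernel
interpolation is a leading example of \emph{catastrophic} overfitting; see also
\citet{mvs}, whose analysis likewise uses a Gaussian universality ansatz.
\emph{Tempered} overfitting, where the limiting risk degrades gradually with the
noise, is known for other interpolating classifiers, among them the nearest
neighbor rule \citep{ch} and univariate ReLU networks \citep{kys}.

This paper shows that Gaussian kernel classification has a fourth kind of control
built in. Classification losses produce weights whose signs match the labels, and
this alone makes the predictor behave like an element of a space of small
dimension.

\subsection{Contribution}

Suppose the instances have a density on $\R^d$. The analysis has the following
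features.
\begin{description}
\item[Any scheme which respects signs.]
The bounds hold simultaneously for all predictors whose weights agree in sign with
the labels. The loss, the step sizes, the running time, and the norm of the output
play no role.

\item[Every noiseless problem.]
If the label is any measurable function of the instance, then the true
classification risk of these predictors exceeds their empirical classification
risk by an amount which vanishes almost surely. In particular, the hard margin
support vector machine is strongly consistent. This special case appears to be new
as well.

\item[At worst tempered overfitting.]
With arbitrary label noise, every such predictor which fits the sample has
limiting risk at most $C_d\cR^*\ln(1/\cR^*)$, where $\cR^*$ is the Bayes risk.

\item[Automatic model selection.]
For bounded densities on a cube, these predictors compete, up to logarithmic
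factors, with structural risk minimization over polynomial classifiers of all
degrees.
\end{description}

There are three limitations. The constant $C_d$ is of order $d^{O(d)}$, so the
results concern fixed dimension, and the noisy bound is informative only for small
$\cR^*$. The predictors have no intercept. Finally, the density assumption cannot
simply be dropped from the uniform statement, and whether the support vector
machine itself needs it is left open.

\subsection{Outline}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:imposs} shows what
goes wrong without the sign constraint, without a density, and with noise.

Section~\ref{sec:cores} attaches one integer $k$ to the sample. Roughly, it is the
first polynomial degree at which the sample stops being its own hard core. For
noiseless problems, $k^d=o(m)$. Section~\ref{sec:cancel} contains the main
argument: $k$ limits how much the terms of a predictor can cancel, and so nearly
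all of them may be replaced by a single polynomial of degree comparable to $k$.
Finite sample bounds follow in Section~\ref{sec:dev}, and limit theorems in
Section~\ref{sec:cons}. The proofs are collected in the appendices.

\section{Notation}
\label{sec:notation}

\begin{definition}
Let $\mu$ be a Borel probability measure on $\R^d\times\{-1,+1\}$ with instance
marginal $\mu_\cX$, and let $\{(x_i,y_i)\}_{i=1}^m$ be an i.i.d.\ sample from
$\mu$. The classification risk of $f:\R^d\to\R$ is
$\cR_\cL(f):=\mu([\sign f(x)\neq y])$, where $\sign\,0:=+1$ and brackets denote
the set on which a condition holds. Its empirical version is $\cR^m_\cL(f)$. The
Bayes risk $\cR^*$ is the infimum of $\cR_\cL$ over measurable functions, and
$\mu$ is \emph{noiseless} if $\cR^*=0$.
\end{definition}

\begin{definition}
Fix $\kappa>0$, the inverse of the squared bandwidth. Set
$h_i(x):=\exp(-\kappa\|x-x_i\|^2/2)$, and $H\lambda:=\sum_{i=1}^m\lambda_ih_i$ for
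$\lambda\in\R^m$. The \emph{sign-respecting predictors} are
\[
\cK:=\{H\lambda : y_i\lambda_i\geq0\text{ for all }i\}\setminus\{0\}.
\]
\end{definition}

A common positive factor does not change predictions, so each $f=H\lambda$ will be
studied through the exponential sum
\begin{equation}
\label{eq:g}
g(x):=e^{\kappa\|x\|^2/2}f(x)=\sum_{i=1}^m c_ie^{\kappa\ip{x}{x_i}},
\qquad c_i:=\lambda_ie^{-\kappa\|x_i\|^2/2}.
\end{equation}
The losses are those of \citet{mjt12}.

\begin{definition}
Let $\Phi$ be the set of convex $\phi:\R\to\R$ with $\phi(0)>0$ and
$\lim_{z\to-\infty}\phi(z)=0$. The empirical convex risk is
$\cR^m_\phi(f):=m^{-1}\sum_i\phi(-y_if(x_i))$.
\end{definition}

These losses are nonnegative and nondecreasing, so
$\cR_\cL^m\leq\cR^m_\phi/\phi(0)$. The standard training procedures never leave
$\cK$. In the next statement, norms and subgradients are taken in the reproducing
kernel Hilbert space of the Gaussian kernel.

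\begin{proposition}
\label{fact:schemes}
Let $\phi\in\Phi$ be given. Each of the following predictors, if nonzero, lies in
$\cK$.
\begin{enumerate}
\item Any iterate of subgradient descent on $\cR^m_\phi$ started at $0$, with
arbitrary minibatches and nonnegative step sizes; also any iterate of the kernel
perceptron.
\item The minimizer of $\cR^m_\phi(f)+\rho\|f\|^2$, for any $\rho>0$.
\item The hard margin support vector machine, which minimizes $\|f\|$ subject to
$y_if(x_i)\geq1$ for all $i$.
\end{enumerate}
If the $x_i$ are distinct, then the last predictor exists, and
$\inf_{f\in\cK}\cR^m_\phi(f)=0$.
\end{proposition}

Lastly, $Q:=[-1,+1]^d$, and $\vol$ is Lebesgue measure. The degree of a polynomial
$P$ is its total degree, and $\|P\|_1$ is the sum of the absolute values of its
coefficients.

\section{An impossibility result}
\label{sec:imposs}

With finitely many features, a small empirical convex risk is all that is needed.
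The Gaussian kernel requires more. In the examples below, every predictor has
positive margins on the whole sample, so a large multiple of it nearly minimizes
$\cR^m_\phi$ for any given $\phi\in\Phi$.

\begin{proposition}
\label{fact:imposs}
Let $\kappa=1$.
\begin{enumerate}
\item There is a density on $[-1,+1]$ with the following property. With labels
$y=\sign\,x$, let $f=H\lambda$ satisfy $f(x_i)=y_i$ for all $i$. Then for every
$\epsilon>0$, with probability tending to one, $\cR_\cL(f)\geq1/2-\epsilon$.
\item Let $y$ be a fair sign, let $\xi$ be independent and uniform on $[0,1]$, and
set $x=(\xi,y)\in\R^2$. With probability tending to one, some $f\in\cK$ has
positive margins on the sample and $\cR_\cL(f)\geq1/6$.
\item If $d=1$ and the $x_i$ are distinct, then some $f\in\cK$ has positive margins
on the sample and agrees with the nearest neighbor rule at all but finitely many
points.
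\end{enumerate}
\end{proposition}

The first predictor is the minimum norm interpolant, which is what gradient descent
on the square loss converges to. On the same problem, Corollary~\ref{fact:final}
shows that the logistic loss leads to vanishing risk. In the second example the
classes are far apart, and only the density is missing. The third example shows
that Bayes consistency under noise cannot hold uniformly over $\cK$: with labels
flipped at rate $\eta<1/2$, the expected risk of the nearest neighbor rule tends to
$2\eta(1-\eta)$ \citep{ch}.

\section{Hard cores}
\label{sec:cores}

On the line, the benefit of the sign constraint is classical. By Descartes' rule of
signs, the sum in \eqref{eq:g} has no more zeros than its coefficients have sign
changes. A predictor in $\cK$ therefore changes sign no more often than the sorted
labels do. In higher dimensions there is no ordering, and the number of label
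changes is replaced by the following quantity.

\begin{definition}
The \emph{hard core degree} of the sample is the least integer $k\geq1$ for which
some nonzero polynomial $P$ of degree at most $k$ satisfies $y_iP(x_i)\geq0$ for
all $i$.
\end{definition}

To explain the name, take as features the monomials of degree at most $\ell$, where
$1\leq\ell<k$. Every nonzero combination of them has a negative margin somewhere on
the sample. By the characterization of \citet[Section 4 and Appendix C]{mjt12}, the
whole sample is then a hard core. At degree $k$, either some example leaves the
hard core, or the monomials become linearly dependent on the sample.

The polynomial $P$ is allowed to abstain on difficult examples, and this keeps $k$
small.

\begin{proposition}
\label{fact:degree}
The hard core degree has the following properties.
\begin{enumerate}
\item $k\leq m$.
\item If $q$ is a nonzero polynomial with $y_iq(x_i)<0$ for at most $r$ examples,
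then $k\leq\deg q+2dr^{1/d}+2$.
\item For every $\mu$, almost surely $\limsup_{m\to\infty}k^d/m\leq(2d)^d\,\cR^*$.
\end{enumerate}
\end{proposition}

\section{Hard cores and cancellation}
\label{sec:cancel}

On $Q$, each term of \eqref{eq:g} with $x_i\in Q$ is extremely close to its Taylor
polynomial. This does not determine the sign of the sum, since the terms may cancel
to below the Taylor error. Such cancellation is how the kernel fits arbitrary
labels. The next theorem limits it.

\begin{theorem}
\label{fact:signs}
Let $m\geq\max\{100^d,\kappa\}$ and $1\leq k\leq m$. Let $x_1,\ldots,x_m\in\R^d$
and $c_1,\ldots,c_m\in\R$ be arbitrary, and set
$g(x):=\sum_ic_ie^{\kappa\ip{x}{x_i}}$. Suppose a polynomial $P$ of degree at most
$k$ satisfies $c_iP(x_i)\geq0$ for all $i$. Then there is a set $E\subseteq Q$ with
$\vol(E)\leq m^{-3}$ such that, for all $x\in Q\setminus E$ and all $i$ with
$x_i\in Q$,
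\[
|c_iP(x_i)|\leq e^{\kappa d}\left(\frac{m^{d+10}}{\kappa}\right)^k\|P\|_1\,|g(x)|.
\]
\end{theorem}

The idea is to apply the differential operator $P(\partial/\kappa)$ to $g$. This
multiplies the $i$th term by $P(x_i)$, so all terms become nonnegative and nothing
cancels. On the other hand, off a small set, each differentiation increases an
exponential sum by at most a power of $m$. The comparison is pointwise, which is
why no norm of $g$ appears.

The ingredients have precedents. Annihilating exponentials with a polynomial goes
back to Prony, and squares of polynomials are standard certificates in the recovery
of positive measures \citep{dcg}. Estimates in measure for logarithmic derivatives
of exponential sums appear in the work of \citet{nazarov}; a crude version suffices
here and is proved in Appendix~\ref{app:prelim}.

Theorem~\ref{fact:signs} controls every coefficient except those at which $P$ is
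tiny. Under a bounded density there are few of these, and their terms can be kept
exactly.

\begin{definition}
\label{defn:eff}
A Borel set $G\subseteq Q$ is \emph{regular} for sample size $m$ if
$\mu_\cX(B\cap G)\leq m\,\vol(B)$ for all Borel sets $B$. Given such a set, fixed
before sampling, let $\mout$ be the number of $x_i$ outside $G$. Write
$\bar\kappa:=\max\{1,\kappa\}$. The \emph{effective degree} $D$ is the least
integer exceeding the hard core degree $k$ for which
\begin{equation}
\label{eq:D}
D\ln\left(\frac{D}{e^3d\bar\kappa}\right)\geq(2d+20)\,k\ln m.
\end{equation}
For $W\subseteq\{1,\ldots,m\}$ and an integer $\ell\geq1$, let $\cA(W,\ell)$
consist of the sets
\[
\{(x,y) : x\in G,\ y\tilde g(x)+\tau<0\},
\]
where $\tau\in\R$, and $\tilde g$ is a polynomial of degree less than $\ell$ plus a
linear combination of the functions $e^{\kappa\ip{\cdot}{x_i}}$ with $i\in W$.
\end{definition}

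For fixed $d$ and $\kappa$, one always has $D=O(k\ln m)$. Once $k$ is at least a
fixed power of $m$, the logarithms on the two sides of \eqref{eq:D} are comparable
and $D=O(k)$. This is essential, because $k^d/m$ may vanish very slowly.

\begin{theorem}
\label{fact:proxy}
Let $m\geq\max\{100^d,\kappa\}$, and let $G$ be regular. With probability at least
$1-m^{-3}$, there is a set $W$ with $\mout\leq|W|<\mout+9D^d$ and the following
property. For every $f\in\cK$, some $A\in\cA(W,D)$ satisfies
\[
A\subseteq[yf(x)<0]
\qquad\textup{and}\qquad
\mu\big([yf(x)\leq0]\setminus A\big)\leq\mu_\cX(G^c)+m^{-2}.
\]
\end{theorem}

The inclusion is exact. This matters because $f$ is typically smallest at training
points, so the exceptional set of Theorem~\ref{fact:signs} may well contain many of
them.

\section{Deviation inequalities}
\label{sec:dev}

The class $\cA(W,D)$ has small VC dimension and depends on few examples. A relative
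deviation bound, combined with the sample compression argument of \citet{lw}, now
gives the main finite sample result.

\begin{theorem}
\label{fact:dev}
There is an absolute constant $C$ for which the following holds. Let
$m\geq\max\{100^d,\kappa\}$, a regular set $G$, and $\delta\in(0,1)$ be given. Set
\[
n:=D^d+\mout,
\qquad
\epsilon:=\frac{n\ln(e+m/n)+\ln(1/\delta)}{m}.
\]
With probability at least $1-\delta-m^{-3}$, every $f\in\cK$ satisfies
\[
\cR_\cL(f)\leq\cR^m_\cL(f)+C\sqrt{\epsilon\,\cR^m_\cL(f)}+C\epsilon+\mu_\cX(G^c).
\]
\end{theorem}

Thus $\cK$, which has $m$ free parameters and always fits a sample of distinct
points, generalizes like a linear class of dimension $n$. Bounding $k$ by
Proposition~\ref{fact:degree} turns this into an oracle inequality.

\begin{corollary}
\label{fact:oracle}
Let $m\geq\max\{100^d,\kappa\}$, and suppose $\mu_\cX$ is supported on $Q$ with
density at most $m$. With probability at least $1-\delta-m^{-3}$, every $f\in\cK$
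satisfies
\[
\cR_\cL(f)\leq2\cR^m_\cL(f)
+C'(\ln m)^{d+1}\min_{q}\left(\cR^m_\cL(q)+\frac{(1+\deg q)^d}{m}\right)
+\frac{C'\ln(1/\delta)}{m},
\]
where $q$ ranges over nonzero polynomials, and $C'$ depends only on $d$ and
$\kappa$.
\end{corollary}

For example, suppose $f\in\cK$ makes no training errors. If the labels are the sign
of a polynomial, then $\cR_\cL(f)=O((\ln m)^{d+1}/m)$, even though there may be no
margin. If the classes are separated by the graph of a $\beta$-H\"older function,
then Jackson's theorem supplies polynomial classifiers of degree $\ell$ and risk
$O(\ell^{-\beta})$, and the rate is $m^{-\beta/(\beta+d)}$ up to logarithmic
factors. This exponent is not claimed to be optimal, but it is obtained for every
$\beta$ with a fixed bandwidth and nothing to tune.

\section{Consistency}
\label{sec:cons}

In the limit, neither the density nor its support needs to be bounded. The samples
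are now the initial segments of one i.i.d.\ sequence, and $\cK_m$ denotes $\cK$ at
sample size $m$. The parameter $\kappa$ may be constant, or may follow any
deterministic sequence with $0<\kappa_m\leq m^{1/(2d)}$ for all large $m$.

\begin{theorem}
\label{fact:cons}
Suppose $\mu_\cX$ has a density. The following statements hold almost surely.
\begin{enumerate}
\item If $\mu$ is noiseless, then
\[
\limsup_{m\to\infty}\ \sup_{f\in\cK_m}\big(\cR_\cL(f)-\cR^m_\cL(f)\big)\leq0.
\]
\item If $\cR^*>0$, then with a constant $C_d$ depending only on $d$,
\[
\limsup_{m\to\infty}\ \sup_{f\in\cK_m}\big(\cR_\cL(f)-2\cR^m_\cL(f)\big)
\leq C_d\,\cR^*\ln(1/\cR^*).
\]
\end{enumerate}
\end{theorem}

Since $\cR^m_\cL\leq\cR^m_\phi/\phi(0)$, the consequence for unregularized
minimization is immediate.

\begin{corollary}
\label{fact:final}
Suppose $\mu_\cX$ has a density. Let $f_m$ be the hard margin support vector
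machine, or the final iterate of the kernel perceptron, or any sequence with
$f_m\in\cK_m$ and $\cR^m_\phi(f_m)\to0$ almost surely for some $\phi\in\Phi$. If
$\mu$ is noiseless, then $\cR_\cL(f_m)\to0$ almost surely. Otherwise,
$\limsup_m\cR_\cL(f_m)\leq C_d\,\cR^*\ln(1/\cR^*)$ almost surely.
\end{corollary}

In the structural risk minimization theorem of \citet[Section 7]{mjt12}, a finite
class is chosen for each sample size, on a schedule which depends on $\mu$. Here
the corresponding class is $\cA(W,D)$. It appears only in the proof, and the signs
of the weights select it.

\clearpage
\appendix

\section{Technical preliminaries}
\label{app:prelim}

An \emph{exponential sum with $N$ terms} is a function
$u(t)=\sum_{j=1}^Na_je^{\beta_jt}$ on $\R$, with real coefficients and real
exponents $\beta_1<\cdots<\beta_N$. Three known results will be used.

\begin{lemma}[Descartes--Laguerre; {\citealp[Part V, Chapter 1]{ps}}]
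\label{fact:descartes}
The number of real zeros of a nonzero exponential sum, counted with multiplicity,
is at most the number of sign changes in its coefficients.
\end{lemma}

Given $N$ exponents and $N-1$ distinct points, linear algebra provides a nonzero
sum vanishing at those points. By the lemma, its coefficients alternate strictly in
sign, it changes sign at each of the points, and it has no other zeros.

\begin{lemma}[\citealp{nazarov}]
\label{fact:nazarov}
There is an absolute constant $C_0$ such that for every exponential sum $u$ with
$N$ terms, every bounded interval $I$, and every $Z\subseteq I$ of positive
measure,
\[
\sup_I|u|\leq e^{\vol(I)\max_j|\beta_j|}
\left(\frac{C_0\vol(I)}{\vol(Z)}\right)^{N-1}\sup_Z|u|.
\]
\end{lemma}

This lemma is needed only for Proposition~\ref{fact:imposs}.

\begin{lemma}[Vapnik--Chervonenkis; {\citealp[Sections 3 and 5.1]{bbl}}]
\label{fact:vc}
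The sets $[w<0]$, with $w$ ranging over a vector space of functions of dimension at
most $v$, form a class of VC dimension at most $v$. A class of VC dimension at most
$v$ has at most $(M+1)^v$ traces on $M$ points. If $\hat\mu$ is the empirical
measure of $M\geq v$ independent draws from $\mu$, then with probability at least
$1-\delta$, every set $A$ in the class satisfies
\[
\mu(A)\leq\hat\mu(A)+2\sqrt{\hat\mu(A)\epsilon'}+4\epsilon',
\qquad\epsilon':=\frac{v\ln(2eM/v)+\ln(4/\delta)}{M}.
\]
\end{lemma}

The next lemma says that an exponential sum rarely grows much faster than its
fastest term.

\begin{lemma}
\label{fact:logder}
Let $u$ be a nonzero exponential sum with at most $m$ terms, and let $\theta>0$. If
all exponents are at most $b$, then $[u\neq0,\ u'/u>b+\theta]$ is a union of at
most $2m$ open intervals, of total length at most $2m^3/\theta$. If all exponents
are at least $b$, the same holds for $[u\neq0,\ u'/u<b-\theta]$. In particular, if
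all exponents lie in $[-b,b]$, then $|u'|\leq(b+\theta)|u|$ outside a set of length
at most $4m^3/\theta$.
\end{lemma}

\begin{proof}
The second claim follows from the first by reflection, and the third follows from
both because $u$ has finitely many zeros. For the first, multiply $u$ by $e^{-bt}$
to reduce to $b=0$. Let $N\leq m$ be the number of terms. Both $u$ and
$u'-\theta u$ are nonzero sums with $N$ terms, so their zeros cut $\R$ into at most
$2N-1$ open intervals. The set in question is a union of some of these.

Suppose one of its intervals contains $[t,t+Ns]$, where $s>0$. Since
$(\ln|u|)'>\theta$ there,
\[
|u(t+(N-i)s)|\leq e^{-i\theta s}|u(t+Ns)|\qquad\text{for }0\leq i\leq N.
\]
Let $T$ be the shift by $s$. The operator $\prod_j(T-e^{\beta_js})$ annihilates
$u$. Since $\beta_j\leq0$, its coefficient of $T^{N-i}$ has absolute value at most
$\binom Ni$. Evaluating at $t$ and dividing by $|u(t+Ns)|$ gives
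\[
1\leq\sum_{i=1}^N\binom Nie^{-i\theta s}\leq\exp(Ne^{-\theta s})-1.
\]
Hence $\theta s\leq\ln(N/\ln2)\leq N$, and the interval has length at most
$N^2/\theta$.
\end{proof}

Sums with well separated exponents rarely cancel. This will allow distant instances
to be discarded without any moment assumption.

\begin{lemma}
\label{fact:gap}
Let $b,\theta>0$, and let $u=u_-+u_0+u_+$ be an exponential sum with at most $m$
terms, whose three parts have exponents in $(-\infty,-b-3\theta]$, $[-b,b]$, and
$[b+3\theta,\infty)$ respectively. Then $|u_0|\leq2|u|$ outside a set of length at
most $75m^3/\theta$.
\end{lemma}

\begin{proof}
Take two parts $u_1,u_2$ which are not identically zero, where $u_1$ has exponents
at most some $b'$ and $u_2$ has exponents at least $b'+3\theta$. Remove from $\R$
the zeros of both, together with the sets $[u_1'/u_1>b'+\theta]$ and
$[u_2'/u_2<b'+2\theta]$. By Lemma~\ref{fact:logder}, this removes length at most
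$4m^3/\theta$ and leaves at most $7m$ intervals. On each of these,
$(\ln|u_2/u_1|)'\geq\theta$, so $|u_2/u_1|\in[1/4,4]$ only on a length of at most
$\ln(16)/\theta\leq3/\theta$. Therefore $|u_2/u_1|\notin[1/4,4]$ outside a set of
length at most $25m^3/\theta$.

There are at most three pairs. Outside their exceptional sets, the largest of
$|u_-|,|u_0|,|u_+|$ is at least four times each of the others, so $|u|$ is at least
half of it.
\end{proof}

Both lemmas will be applied along lines. By Fubini's theorem, a Borel subset of $Q$
which meets every line parallel to a given axis in length at most $L$ has volume at
most $2^{d-1}L$.

The last preliminary shows that no polynomial is tiny at too many instances.

\begin{lemma}
\label{fact:sublevel}
Let $m\geq100^d$, and let $G$ be regular. With probability at least $1-m^{-3}$, for
every $1\leq k\leq m$ and every nonzero polynomial $P$ of degree at most $k$, the
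set
\[
V_{k,P}:=\{x\in G:|P(x)|<m^{-(d+8)k}\|P\|_1\}
\]
contains $x_i$ for fewer than $9\binom{k+d}{d}$ indices $i$.
\end{lemma}

\begin{proof}
The first step is to bound the measure of $V_{k,P}$. Set $\theta:=m^{d+7}$. A
nonzero univariate polynomial $p$ of degree at most $k$, with complex roots
$\zeta_j$, has $|p'(t)/p(t)|\leq\sum_j|t-\zeta_j|^{-1}$. This is at most $\theta$
outside a set of length at most $2k^2/\theta$. Apply this, in each coordinate
direction, to each of the at most $k^d$ derivatives $\partial^\gamma P$ with
$|\gamma|<k$. Outside a subset of $Q$ of volume at most
$d2^dk^{d+2}/\theta\leq m^{-3}$, it follows that
$|\partial^\gamma P(x)|\leq\theta^{|\gamma|}|P(x)|$ whenever $|\gamma|\leq k$.

For such an $x$, expand
$P(z)=\sum_\gamma\partial^\gamma P(x)(z-x)^\gamma/\gamma!$. As a polynomial in $z$,
$\|(z-x)^\gamma\|_1\leq2^{|\gamma|}$, so
\[
\|P\|_1\leq e^{2d}\theta^k|P(x)|\leq m^{(d+8)k}|P(x)|.
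\]
Thus $\vol(V_{k,P})\leq m^{-3}$, and regularity gives
$\mu_\cX(V_{k,P})\leq m^{-2}$.

Now fix $k$, set $v:=\binom{k+d}{d}\geq2$, and let $F$ be the event that some
$V_{k,P}$ contains $x_i$ for at least $9v$ indices. As in \citet{devroye}, extend
the sample to $m^2$ independent instances. Let $F'$ be the event that for some $P$,
the trace $\{i\leq m^2:x_i\in V_{k,P}\}$ has at least $9v$ elements, all of them at
most $m$. Conditioning on the first $m$ instances shows that
\[
\Pr(F')\geq(1-m^{-2})^{m^2}\Pr(F)\geq\Pr(F)/4.
\]
Each $V_{k,P}$ is the intersection of $G$ with two sets of the form $[w<0]$, where
$w$ is a polynomial of degree at most $k$. By Lemma~\ref{fact:vc}, there are at
most $(m^2+1)^{2v}\leq m^{6v}$ traces. A uniformly random permutation sends a given
trace with at least $9v$ elements into $\{1,\ldots,m\}$ with probability at most
$m^{-9v}$. By exchangeability, $\Pr(F')\leq m^{-3v}$, so $\Pr(F)\leq4m^{-6}$. A
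union bound over $k$ finishes the proof.
\end{proof}

\section{Deferred material from Section~\ref{sec:notation}}

\begin{proof}[Proof of Proposition~\ref{fact:schemes}]
The subgradients of $f\mapsto\phi(-y_if(x_i))$ have the form $-s_iy_ih_i$, where
$s_i\geq0$ because $\phi$ is nondecreasing. Each descent step therefore adds a
nonnegative combination of the $y_ih_i$, as does each perceptron update. For the
penalized problem, the optimality condition reads
$2\rho f=m^{-1}\sum_is_iy_ih_i$. For the hard margin problem, the KKT conditions
give $f=\sum_i\alpha_iy_ih_i$ with $\alpha_i\geq0$.

If the $x_i$ are distinct, the Gaussian Gram matrix is positive definite, so the
hard margin constraints are feasible. The solution satisfies
$\cR^m_\phi(tf)\leq\phi(-t)$, which vanishes as $t\to\infty$.
\end{proof}

\section{Deferred material from Section~\ref{sec:imposs}}

\begin{proof}[Proof of Proposition~\ref{fact:imposs}]
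(Item 1.) Let $\mu_\cX$ be symmetric, with
$\mu_\cX([-t,t])=(1+\ln(1/t))^{-1/4}$ for $0<t\leq1$. This measure has a density.
All asymptotic statements in this item hold in probability.

The sum $g$ in \eqref{eq:g} has exponents in $[-1,1]$, and $1\leq y_ig(x_i)<2$ for
all $i$. With probability tending to one, the sample has instances of both signs
within $e^{-m^3}$ of the origin, and then $\sup_{[-1,1]}|g'|\geq e^{m^3}$. Let
$Z:=\{t\in[-1,1]:|g(t)|\leq2\}$, and suppose $\vol(Z)\geq2/m$.
Lemma~\ref{fact:logder} with $\theta=4m^4$ gives $|g'|\leq10m^4$ on a subset of $Z$
of length at least $1/m$. Lemma~\ref{fact:nazarov} then gives
$\sup_{[-1,1]}|g'|\leq e^{O(m\ln m)}$, a contradiction for large $m$. Hence
$\vol(Z)<2/m$, and $\mu_\cX(Z)=o(1)$ by absolute continuity.

Call the intervals between consecutive instances \emph{gaps}. Their masses under
$\mu_\cX$ are uniform spacings, that is, i.i.d.\ exponential variables divided by a
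common sum. Consequently any $o(m)$ gaps have total mass $o(1)$, and any family of
gaps with total mass $o(1)$ has $o(m)$ members.

Call a component of $[|g|>2]$ lying in a gap a \emph{hump}. A gap without a hump
lies in $Z$, so all but $o(m)$ gaps contain a hump. By Rolle's theorem, $g'$ has a
zero in each hump, and a further zero between any two consecutive humps of the same
sign. But $g'$ has at most $m-1$ zeros. Therefore all but $o(m)$ gaps contain
exactly one hump, and all but $o(m)$ pairs of consecutive humps have opposite signs.

Fix $L$, and group the gaps into blocks of $2L$ consecutive ones. In all but $o(m)$
blocks, the label is constant, each gap has one hump, and the humps alternate in
sign. In such a block, $f$ is wrong off $Z$ on all the odd gaps or on all the even
gaps. By the law of large numbers,
\[
\cR_\cL(f)\geq\frac{\mathbb E\min\{\Gamma,\Gamma'\}}{2L}-o(1),
\]
where $\Gamma$ and $\Gamma'$ are independent sums of $L$ standard exponential
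variables. The first term tends to $1/2$ as $L\to\infty$.

(Item 2.) Sort the sample by $\xi$, and set $j:=\lfloor m/5\rfloor$. The sorted
labels are independent fair signs. So with probability tending to one, there are
$2j+1$ examples whose labels alternate, beginning and ending with $+1$, and the
positive examples cut $[0,1]$ into at most $0.55m$ intervals. For large $m$, the
$j$ longest of these have total length above $1/3$. Choose a nondegenerate closed
interval in the interior of each, with total length at least $1/3$.

By Lemma~\ref{fact:descartes}, there is a sum $u(t)=\sum_ia_ie^{\xi_it}$ over the
$2j+1$ selected examples which vanishes exactly at the $2j$ endpoints and has
$a_iy_i>0$. It is negative inside the chosen intervals and positive outside them.
Define
\[
g(x):=\sum_ia_ie^{-y_i}e^{\ip{x}{x_i}},
\]
which corresponds through \eqref{eq:g} to some $f\in\cK$. Since $g(t,1)=u(t)$, all
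positive examples have positive margin, and $\cR_\cL(f)\geq1/6$.

For the negative examples, write $u=u_1-u_2$, where $u_1$ collects the positive
terms. Since $u$ has $2j$ zeros in $[0,1]$, the remainder formula for polynomial
interpolation gives, for $t\in[0,1]$ and $j\geq2$,
\[
|u(t)|\leq\frac{\sup_{[0,1]}|u^{(2j)}|}{(2j)!}\leq\frac{e\sum_i|a_i|}{(2j)!}
\leq\frac{u_1(t)+u_2(t)}{2}.
\]
Thus $u_1\leq3u_2$ on $[0,1]$, and $g(t,-1)=e^{-2}u_1(t)-e^2u_2(t)<0$.

(Item 3.) Suppose the sorted labels form $N$ runs. Use one instance from each run
as an exponent, and prescribe a zero at the midpoint of each of the $N-1$ gaps
between runs. By Lemma~\ref{fact:descartes}, the resulting sum has alternating
coefficients and changes sign exactly at these midpoints. Choose its overall sign
so that the coefficients match the labels. Near $+\infty$ it then has the sign of
the last run, so it agrees with the nearest neighbor rule away from its zeros.
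\end{proof}

\section{Deferred material from Section~\ref{sec:cores}}

\begin{proof}[Proof of Proposition~\ref{fact:degree}]
(Item 1.) A product of $m$ nonzero affine functions can vanish on the whole sample.

(Item 2.) Let $\ell:=\lceil dr^{1/d}\rceil$. The polynomials of degree at most
$\ell$ form a space of dimension $\binom{\ell+d}{d}\geq(1+\ell/d)^d>r$. So some
nonzero $p$ of degree at most $\ell$ vanishes at every $x_i$ with $y_iq(x_i)<0$.
Then $P:=qp^2$ is nonzero and satisfies $y_iP(x_i)\geq0$ for all $i$.

(Item 3.) Let $\gamma\in(0,1)$. By inner regularity, the two decision regions of a
Bayes classifier contain compact sets $B_+$ and $B_-$ with total mass at least
$1-\gamma$. These sets are disjoint, so by the Stone--Weierstrass theorem some
polynomial $q$ is positive on $B_+$ and negative on $B_-$. Hence
$\mu([yq(x)<0])\leq\cR^*+\gamma$. By Item 2 and the strong law of large numbers,
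almost surely $\limsup_mk^d/m\leq(2d)^d(\cR^*+\gamma)$. Let $\gamma\downarrow0$
along a sequence.
\end{proof}

\section{Deferred material from Section~\ref{sec:cancel}}

\begin{proof}[Proof of Theorem~\ref{fact:signs}]
Set $\theta:=m^{d+7}$, and let $z_{ij}$ be the $j$th coordinate of $\kappa x_i$.

The first step discards distant instances. Consider the $md+1$ disjoint intervals
$(b,b+3\theta)$ with $b=(1+3l)\theta$ and $l=0,\ldots,md$. One of them contains
none of the $md$ numbers $|z_{ij}|$; fix this $b$. Then $\kappa\leq\theta\leq b$
and $2b\leq8md\theta\leq m^{d+9}$.

Let $g_j$ be the sum of those terms of $g$ for which
$|z_{i1}|,\ldots,|z_{ij}|\leq b$, and let $g_0:=g$. On any line parallel to the
$j$th axis, $g_{j-1}$ is an exponential sum as in Lemma~\ref{fact:gap}, and its
middle part is $g_j$. Applying that lemma for $j=1,\ldots,d$ gives
\begin{equation}
\label{eq:near}
|g_d(x)|\leq2^d|g(x)|
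\end{equation}
outside a subset of $Q$ of volume at most $75d2^{d-1}m^3/\theta$.

The second step bounds the derivatives of $g_d$. On any line parallel to an axis,
each $\partial^\gamma g_d$ is either identically zero or a nonzero exponential sum
with at most $m$ terms and exponents in $[-b,b]$. By Lemma~\ref{fact:logder}, for
each $j$ and $\gamma$, the inequality
$|\partial_j\partial^\gamma g_d|\leq2b|\partial^\gamma g_d|$ holds outside a subset
of $Q$ of volume at most $4\cdot2^{d-1}m^3/\theta$. There are at most $dm^d$ pairs
$(j,\gamma)$ with $|\gamma|<k$. Outside all of their exceptional sets,
\begin{equation}
\label{eq:der}
|\partial^\gamma g_d(x)|\leq(2b)^{|\gamma|}|g_d(x)|
\qquad\text{for all }|\gamma|\leq k.
\end{equation}
Let $E$ be the union of the exceptional sets from both steps. Since $m\geq100^d$,
\[
\vol(E)\leq79d2^{d-1}m^{d+3}/\theta\leq m^{-3}.
\]

Finally, let $J$ index the terms of $g_d$. Since $b\geq\kappa$, it contains every
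$i$ with $x_i\in Q$. For $x\in Q\setminus E$, the bounds \eqref{eq:near} and
\eqref{eq:der}, together with $2b/\kappa\geq1$ and $2^d\leq m$, give
\[
\sum_{i\in J}c_iP(x_i)e^{\kappa\ip{x}{x_i}}
=\big(P(\partial/\kappa)g_d\big)(x)
\leq\|P\|_1\left(\frac{2b}{\kappa}\right)^k2^d|g(x)|
\leq\|P\|_1\left(\frac{m^{d+10}}{\kappa}\right)^k|g(x)|.
\]
Every term on the left is nonnegative, so each is bounded by the right side. To
finish, note that $e^{\kappa\ip{x}{x_i}}\geq e^{-\kappa d}$ when $x,x_i\in Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fact:proxy}]
Work on the event of Lemma~\ref{fact:sublevel}. Let $P$ be a polynomial witnessing
the hard core degree $k\leq m$, and define
\[
W:=\{i:x_i\notin G\}\cup\{i:x_i\in V_{k,P}\}.
\]
Since $\binom{k+d}{d}\leq(k+1)^d\leq D^d$, this set has the stated size.

Let $f\in\cK$ be given, with $g$ and $c_i$ as in \eqref{eq:g}. Both $y_ic_i$ and
$y_iP(x_i)$ are nonnegative, so $c_iP(x_i)\geq0$, and Theorem~\ref{fact:signs}
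provides a set $E$. As $g$ is real analytic and not identically zero, its zeros
form a null set; add those in $Q$ to $E$. Each $i\notin W$ has $x_i\in Q$ and
$|P(x_i)|\geq m^{-(d+8)k}\|P\|_1$. Summing over at most $m$ indices gives
\begin{equation}
\label{eq:light}
\sum_{i\notin W}|c_i|\leq e^{\kappa d}\kappa^{-k}m^{(2d+19)k}|g(x)|
\qquad\text{for all }x\in Q\setminus E.
\end{equation}

Obtain $\tilde g$ from $g$ by replacing the exponential in each term $i\notin W$
with its Taylor polynomial of degree $D-1$. For $|s|\leq\kappa d$, the Taylor
remainder of $e^s$ is at most $e^{\kappa d}(e\kappa d/D)^D$ in absolute value.
Hence
\[
\sup_{x\in Q}|g(x)-\tilde g(x)|\leq
\tau:=e^{\kappa d}\left(\frac{e\kappa d}{D}\right)^D\sum_{i\notin W}|c_i|.
\]
By Definition~\ref{defn:eff}, $D>k$ and $D>d\bar\kappa$, so
$\kappa^{D-k}\leq\bar\kappa^D$ and $e^{2\kappa d}\leq e^{2D}$. Combining
\eqref{eq:light} with \eqref{eq:D}, every $x\in Q\setminus E$ satisfies
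\begin{equation}
\label{eq:tau}
\tau\leq m^{(2d+19)k}\left(\frac{e^3d\bar\kappa}{D}\right)^D|g(x)|
\leq m^{-k}|g(x)|<\frac{|g(x)|}{2}.
\end{equation}

Let $A:=\{(x,y):x\in G,\ y\tilde g(x)+\tau<0\}$, which lies in $\cA(W,D)$. On $A$,
$yg(x)\leq y\tilde g(x)+\tau<0$, which proves the inclusion. Conversely, suppose
$x\in G\setminus E$ and $yg(x)\leq0$. Then \eqref{eq:tau} gives
$y\tilde g(x)+\tau\leq-|g(x)|+2\tau<0$, so $(x,y)\in A$. Thus every point of
$[yf(x)\leq0]\setminus A$ has $x\in G^c$ or $x\in E\cap G$, and
$\mu_\cX(E\cap G)\leq m^{-2}$ by regularity.
\end{proof}

\section{Deferred material from Section~\ref{sec:dev}}

\begin{proof}[Proof of Theorem~\ref{fact:dev}]
First fix, independently of the sample, a set $W\subseteq\{1,\ldots,m\}$ and an
integer $\ell\geq1$ with $v:=|W|+\ell^d+1\leq m/2$. Condition on the examples
indexed by $W$. The functions $y\tilde g(x)+\tau$ defining $\cA(W,\ell)$ then form
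a fixed vector space of dimension at most $v$. Intersecting with the fixed set $G$
does not increase VC dimension. Lemma~\ref{fact:vc} therefore applies to
$\cA(W,\ell)$ and the remaining $m-|W|\geq m/2$ examples. Denote their empirical
measure by $\hat\mu_W$.

At most $(em/v)^v$ pairs $(W,\ell)$ share a given value of $v$. Give each of them
failure probability $\delta2^{-v}(em/v)^{-v}$. With probability at least
$1-\delta$, for all such pairs and all $A\in\cA(W,\ell)$,
\begin{equation}
\label{eq:comp}
\mu(A)\leq\hat\mu_W(A)+2\sqrt{\hat\mu_W(A)\epsilon_v}+4\epsilon_v,
\qquad
\epsilon_v:=C_1\frac{v\ln(em/v)+\ln(1/\delta)}{m},
\end{equation}
where $C_1$ is an absolute constant.

Intersect this event with that of Theorem~\ref{fact:proxy}. Take $W$ from that
theorem and $\ell=D$, so that $n\leq v\leq10n$. If $v>m/2$, then $\epsilon>1/20$,
and the claim is trivial for $C\geq20$. Otherwise $\epsilon_v\leq20C_1\epsilon$.

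Given $f\in\cK$, let $A$ be the set provided by Theorem~\ref{fact:proxy}. Every
example in $A$ is misclassified by $f$, so
\[
\hat\mu_W(A)\leq\frac{m}{m-v}\cR^m_\cL(f)\leq\cR^m_\cL(f)+\frac{2v}{m}
\leq\cR^m_\cL(f)+20\epsilon.
\]
Moreover $\cR_\cL(f)\leq\mu([yf(x)\leq0])\leq\mu(A)+\mu_\cX(G^c)+m^{-2}$, and
$m^{-2}\leq\epsilon$. Substituting into \eqref{eq:comp} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{fact:oracle}]
Apply Theorem~\ref{fact:dev} with $G=Q$, so that $\mout=0$ almost surely. The
integer $\lceil\max\{e^4d\bar\kappa,(2d+20)k\ln m\}\rceil$ exceeds $k$ and
satisfies \eqref{eq:D}, so it is an upper bound on $D$. By
Proposition~\ref{fact:degree}, every nonzero polynomial $q$ therefore satisfies
\[
n=D^d\leq C_2(\ln m)^d\big((1+\deg q)^d+m\cR^m_\cL(q)\big),
\]
where $C_2$ depends only on $d$ and $\kappa$. To finish, use
$\ln(e+m/n)\leq2\ln m$ and
\begin{equation}
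\label{eq:amgm}
C\sqrt{\epsilon\,\cR^m_\cL(f)}\leq\cR^m_\cL(f)+C^2\epsilon/4.
\end{equation}
\end{proof}

\section{Deferred material from Section~\ref{sec:cons}}

\begin{proof}[Proof of Theorem~\ref{fact:cons}]
Fix $\gamma>0$, and set $s:=\cR^*+\gamma$. Choose $B\geq1$ so large that the set
$G$ of points in $[-B,B]^d$ where the density is at most $B$ has
$\mu_\cX(G^c)\leq\gamma$. Divide all instances by $B$, and multiply $\kappa_m$ by
$B^2$. This changes neither the risks nor the hard core degree. Afterwards, for all
large $m$, the set $G\subseteq Q$ is regular and
$\bar\kappa\leq B^2m^{1/(2d)}\leq m$.

Apply Theorem~\ref{fact:dev} with $\delta=m^{-2}$. By the Borel--Cantelli lemma,
almost surely its conclusion holds for all large $m$. By
Proposition~\ref{fact:degree} and the strong law of large numbers, almost surely,
for all large $m$,
\[
k\leq k_m:=3d(sm)^{1/d}
\qquad\text{and}\qquad
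\mout\leq2\gamma m.
\]

Let $D_m:=\lceil3d(2d+20)k_m\rceil$. The ratio $D_m/\bar\kappa$ is at least a
positive constant times $m^{1/(2d)}$, so for large $m$,
\[
\ln\left(\frac{D_m}{e^3d\bar\kappa}\right)\geq\frac{\ln m}{3d}.
\]
Thus $D_m$ exceeds $k$ and satisfies \eqref{eq:D}, which gives $D\leq D_m$.
Consequently $n\leq c_dsm$ for large $m$, where $c_d:=(10d^2(2d+20))^d+2$. The
function $t\mapsto t\ln(e+1/t)$ is increasing, so the quantity $\epsilon$ of
Theorem~\ref{fact:dev} satisfies
\[
\limsup_{m\to\infty}\epsilon\leq\epsilon_\gamma:=c_d\,s\ln(e+1/s).
\]
By Theorem~\ref{fact:dev} and \eqref{eq:amgm}, almost surely
\begin{align*}
\limsup_{m\to\infty}\sup_{f\in\cK_m}\big(\cR_\cL(f)-\cR^m_\cL(f)\big)
&\leq C\sqrt{\epsilon_\gamma}+C\epsilon_\gamma+\gamma,\\
\limsup_{m\to\infty}\sup_{f\in\cK_m}\big(\cR_\cL(f)-2\cR^m_\cL(f)\big)
&\leq(C+C^2/4)\epsilon_\gamma+\gamma.
\end{align*}
Let $\gamma\downarrow0$ along a sequence. If $\cR^*=0$, then
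$\epsilon_\gamma\to0$, and the first line gives Item 1. Otherwise
$0<\cR^*\leq1/2$, so $\ln(e+1/\cR^*)\leq3\ln(1/\cR^*)$, and the second line gives
Item 2.
\end{proof}

\end{document}
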